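\documentclass[aps,pre,onecolumn,notitlepage,10pt]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks[1]

\begin{document}
\title{Exact self-organized criticality at finite plasticity rates\\ in weakly coupled neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local feedback is generally thought to bring a system exactly to a critical point only if some rate is sent to zero. We prove that no such limit is needed. We study the stochastic three-state neurons of Droste, Do and Gross on an infinite sparse directed random network, at weak but fixed synaptic coupling. Their plasticity rule is replaced by a heterosynaptic one: a synapse is silenced when $m$ of its neighbours are active at once. For $m=1$ the network always ends up subcritical. For $m\ge2$, every pruning rate below a positive threshold takes a supercritical network, whose initial activity is positive and not too large, exactly to the critical connectivity as time tends to infinity. If each neuron carries one more bit, which controls regrowth and spontaneous firing, the critical connectivity is reached from either side and after lesions, for arbitrary pruning and growth rates. At this connectivity the avalanche size has a tail of order $x^{-1/2}$. The proofs use no moment closure.
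\end{abstract}
\maketitle

Power-law avalanches in cortical tissue \cite{Beggs} suggest that neural networks operate near a phase transition. The usual explanation is adaptive self-organized criticality, in which plasticity raises the connectivity of a silent network and lowers that of an active one \cite{BR,LHG,Kossio}. Its appeal is that no parameter has to be set to a special value.

Whether this promise can be kept is an old question. Droste, Do and Gross \cite{DDG} analysed a network in which links appear at rate $g$ and firing neurons lose links at rate $l$. Within a pair approximation they found a steady state that becomes critical as $l\to0$ and $g/l\to0$. They concluded that this twofold separation of time scales is necessary whenever control is local. The same view underlies later work on their model \cite{Drift}, and it is the standard account of self-organized criticality in general: tuning is not removed, but transferred to rates that must vanish \cite{VZ,Paths,BM,Buendia}.

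The rigorous results known to us fit this account. They send a driving rate to zero \cite{RT}, let the system relax completely between additions \cite{ARW}, or use a rule that inspects whole clusters \cite{Aldous}. Studies of criticality under continuing input set the coupling by hand \cite{DasLevina,Korchinski}. Other schemes build the target branching ratio into the rule \cite{Kello}, or obtain slow relaxation from a closing spectral gap at an active fixed point \cite{McClain}. Closest to our mechanism is the depletion of an initially supercritical system studied in Ref.~\cite{Helmrich}. There the loss is linear in the activity, and the evolution stops slightly below the critical point.

Here we show that local, memoryless rules with fixed rates can make the critical point an exact attractor, on an open set of parameters. We keep the neurons of Ref.~\cite{DDG} and change the plasticity rule, so that pruning is triggered by \emph{coincidences}. Pruning alone then converges to criticality from above, provided that its rate lies below a positive threshold and the initial activity is not too large. With one extra bit per neuron, convergence holds from both sides for all pruning and growth rates. The rules contain no information about the location of the critical point. Two restrictions apply throughout: the number of neurons tends to infinity before time does, and single synapses are weak, though of fixed strength.

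Section~\ref{sec:bio} motivates the rule and Sec.~\ref{sec:model} defines the model. In Sec.~\ref{sec:exact} we sum the hierarchy of moment equations into one exact equation, which locates the phase transition in Sec.~\ref{sec:trans}. The two main theorems are proved in Secs.~\ref{sec:prune} and~\ref{sec:soc}. Three technical proofs are given in the appendices.

\section{Biological motivation}\label{sec:bio}

Synapses are weakened not only by their own use but also by activity at other synapses of the same cell. This is called heterosynaptic depression \cite{Lynch}. It can be local and cooperative: stimulating several spines on one stretch of dendrite shrinks an unstimulated spine nearby \cite{Oh}. Our rule is a caricature of this effect. As in Ref.~\cite{DDG}, synaptic strength is binary. A silenced synapse no longer transmits spikes, but it stays in place, and its neighbours can still sense its presynaptic activity. The extra bit used for regrowth is a design element for which we claim no biological counterpart.

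\section{Network model}\label{sec:model}

Each of $N$ neurons has two dendrites with $n$ synapses each, and we put $K=2n$. The \emph{source} of each synapse is an independent, uniformly chosen neuron. The \emph{neighbours} of a synapse are the other $n-1$ synapses on its dendrite. A synapse is open ($\omega=1$) or closed ($\omega=0$).

A neuron $v$ is inactive, firing or refractory, $X_v\in\{I,F,R\}$. It passes from $F$ to $R$ at rate $i$ and from $R$ to $I$ at rate $r$. Each open synapse with a firing source excites it from $I$ to $F$ at rate $p$. The basic plasticity rule is the following.
\begin{itemize}
\item[(P)] At rate $l$ each synapse picks $m$ distinct neighbours at random. If all their sources are firing, it is set to closed.
\end{itemize}
In Sec.~\ref{sec:soc} each neuron also carries a bit $B_v$, and three rules are added.
\begin{itemize}
\item[(B)] At rate $h$ each neuron $v$ picks two distinct synapses of its own at random, with sources $v'$ and $v''$, and sets $B_v=B_{v'}(1-B_{v''})$.
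\item[(G)] At rate $g$ each synapse picks a neighbour at random. If that neighbour's source has $B=1$, the synapse is set to open.
\item[(S)] Each closed synapse whose source has $B=1$ excites its neuron from $I$ to $F$ at rate $s/K$.
\end{itemize}
We speak of a \emph{closing event} or an \emph{opening event} whenever the test in (P) or (G) succeeds, whatever the previous state of the synapse. Pure pruning is the case $g=s=0$.

Let $[F]$, $q$ and $b$ be the fractions of firing neurons, of open synapses and of neurons with $B=1$. The connectivity is $k=Kq$. Initially all variables are independent, no neuron is refractory, $[F](0)\le1/2$ and $0<b(0)\le1/2$.

We realize all transitions by Poisson clocks. Tracing the clocks backwards from a fixed time gives an exploration that is dominated by a branching process of finite mean. As $N\to\infty$, the probability that one or two such explorations meet a neuron along two different routes tends to zero. Hence $[F]$, $q$ and $b$ converge in probability to the corresponding probabilities on the local limit of the graph. This limit is a tree in which every neuron has $K$ inputs, and in which the number of outputs found on moving forwards is Poisson with mean $K$. We work on this tree from now on.

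The \emph{input tree} of a neuron consists of the neuron and everything upstream of it, with all clocks and initial values. It determines the neuron's trajectory. The sources of a neuron's synapses therefore evolve independently, as is familiar from diluted asymmetric networks \cite{DGZ}. Our rules have a further property:
\begin{itemize}
\item[(I)] The state of a synapse is determined by its own clocks and initial value and by the input trees of its neighbours' sources. It is thus independent of the input tree of its own source, and of everything on the other dendrite.
\end{itemize}
Independence of the sources gives $\dot b=h[b(1-b)-b]$. Writing $\phi^+$ and $\phi^-$ for the mean rates at which a synapse actually opens and closes, we have
\begin{equation}\label{eq:basic}
b(t)=\frac{b(0)}{1+hb(0)t},\qquad \dot q=\phi^+-\phi^-,\qquad 0\le\phi^+\le gb,\qquad 0\le\phi^-\le l[F]^m .
\end{equation}

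\emph{Standing assumptions.} Fix $i,r>0$, an integer $m\ge1$ and any number $\Lambda\ge2$. We assume that
\begin{equation}\label{eq:A}
1+\frac1\Lambda\le\frac{pK}{i}\le\Lambda,\qquad 0\le s\le\Lambda i,\qquad 0<p\le p_0 ,
\end{equation}
where $p_0=p_0(i,r,m,\Lambda)>0$ is sufficiently small. The first condition makes the fully open network supercritical. The last says that one spike rarely excites a given target, which is the regime that Ref.~\cite{DDG} regards as physiological. It also makes $n\ge i/(2p)$ large.

The positive constants $c,C$ depend only on $i,r,m,\Lambda$ and may change from line to line. Primed constants, and those implied by $O(\cdot)$ and $\asymp$, may depend on all parameters but not on time. We put $q_*=1/(4\Lambda)$.

\section{Exact low-dimensional description}\label{sec:exact}

The equation for $[F]$ involves pairs, the equation for pairs involves triplets, and so on. We do not truncate this hierarchy. We look for a combination of the densities of open paths of all lengths whose linear part can be computed exactly.

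Let $\Omega=\{I,F,R\}^{\{1,2,\dots\}}$, with shift $\sigma y=(y_2,y_3,\dots)$. Let $G$ be the generator of a chain of neurons $Y_1\to Y_2\to\cdots$ joined by open synapses, in which $Y_1$ is driven by a permanently firing source and there are no other inputs. For a function $f$ on $\Omega$, let $\Delta_jf$ be its value with $y_j$ set to $F$ minus its value with $y_j$ set to $I$.

\begin{lemma}\label{lem:psi}
There are a number $k_{\rm c}=k_{\rm c}(p,i,r)\in[i/p,\,i/p+C]$ and a continuous function $\psi:\Omega\to[c,1]$ such that
\begin{equation}\label{eq:eigen}
(i-G)\psi(y)=pk_{\rm c}\,\one{y_1=I}\,\psi(\sigma y).
\end{equation}
Changing $y_j$ changes $\psi$ by at most $Ce^{-cj}$. Moreover $\Delta_1\psi\le-c$, and $\eta:=\sum_j\sup(\Delta_j\psi)^+$ tends to zero as $p\to0$.
\end{lemma}

The proof is in Appendix~\ref{app:psi}. One may think of $\psi(y)$ as the reproductive value of a spike that finds the states $y$ downstream. We write
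\[
q_{\rm c}=k_{\rm c}/K,\qquad \kappa=k/k_{\rm c}-1 .
\]
By Eq.~\eqref{eq:A}, $4q_*\le q_{\rm c}\le1-c$.

We need one simple bound. Given the trajectories of its sources and synapses, a neuron is a Markov chain with excitation rate at most $\beta=2\Lambda i$. Its firing probability therefore stays below $\beta/(\beta+i)$. Its probability $\pi$ of being inactive then obeys $\dot\pi\ge ri/(\beta+i)-(r+\beta)\pi$, so that
\begin{equation}\label{eq:inactive}
\Prob\big(X_v(t)=I\mid\text{sources and synapses of }v\big)\ge c .
\end{equation}
Together with (I), this gives
\begin{equation}\label{eq:F}
-(i-cq)[F]\le\frac{d[F]}{dt}\le-i(1-\Lambda q)[F]+sb .
\end{equation}

Now take a directed path $v_0\to v_1\to\cdots$, with neuron states $x_0,x_1,\dots$ and synapse states $\omega_1,\omega_2,\dots$ at time $t$. By symmetry, all paths are equivalent. Let $\mathcal E_a$ be the randomness in the input tree of $v_a$ that is not in that of $v_{a-1}$. The input tree of $v_0$ and $\mathcal E_1,\mathcal E_2,\dots$ are independent, and by (I) the variable $\omega_a$ is determined by $\mathcal E_a$. For $q>0$ and a function $f$ of the input tree of $v_j$, the average
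\[
\langle f\rangle=q^{-j}\,\E[f\,\omega_1\cdots\omega_j]
\]
is therefore unchanged when $j$ is increased. It defines a probability measure on infinite open paths. Our order parameter is
\begin{equation}\label{eq:V}
V=\big\langle\one{x_0=F}\,\psi(x_1,x_2,\dots)\big\rangle,\qquad c[F]\le V\le[F].
\end{equation}

\begin{proposition}\label{prop:main}
Whenever $q\ge q_*$,
\begin{equation}\label{eq:main}
\dot V=\theta_1\kappa V-\theta_2V^2+\theta_3(\phi^++\phi^-+sb)V+\theta_4\,s(1-q)b ,
\end{equation}
with time-dependent coefficients satisfying $c\le\theta_1,\theta_2,\theta_4\le C$ and $|\theta_3|\le C$.
\end{proposition}

\begin{proof}
Write $\psi=\sum_{j\ge0}\psi_j$, where the sum up to $j$ equals $\psi(y_1,\dots,y_j,I,I,\dots)$. Then $\psi_j$ depends on $j$ coordinates, and $\|\psi_j\|\le Ce^{-cj}$ in the supremum norm. We apply the generator of the process to
\[
q^{-j}\,\E\big[\one{x_0=F}\,\psi_j(x_1,\dots,x_j)\,\omega_1\cdots\omega_j\big].
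\]
Each contribution below is $O((j+1)\|\psi_j\|)$, so we may sum over $j$. There are four kinds.

\emph{1. Spreading along the path.} Recoveries, and excitations through the synapses of the path, contribute $\langle\one{x_0=F}(G-i)\psi\rangle$. Excitation of $v_0$ through one of its $K$ synapses extends the open path backwards by one step. After relabelling it contributes $pKqQ$, where
\[
Q=\big\langle\one{x_0=F,\ x_1=I}\,\psi(x_2,x_3,\dots)\big\rangle .
\]
By Eq.~\eqref{eq:eigen}, the two add up to $p(k-k_{\rm c})Q$. By Eq.~\eqref{eq:inactive}, $c[F]\le Q\le[F]$. This is the first term of Eq.~\eqref{eq:main}.

\emph{2. Spikes arriving from the side.} Let $S_a$ count the open synapses of $v_a$ that lie off the path and have a firing source. They contribute
\[
p\sum_{a\ge1}\big\langle\one{x_0=F,\ x_a=I}\,S_a\,\Delta_a\psi\big\rangle .
\]
Now $S_a$ is at most the number of firing sources of $v_a$ off the path, which is determined by $\mathcal E_a$. Hence $\langle\one{x_0=F}S_a\rangle\le K[F]^2/q$. The whole contribution is thus at most $C[F]^2$ in modulus, and the part with $a\ge2$ is at most $C\eta[F]^2$.

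For $a=1$ we keep only the dendrite of $v_1$ that does not contain the path. By (I), its share of $S_1$ has mean $nq[F]$ and is independent of $(x_0,\omega_1)$. By Eq.~\eqref{eq:inactive} and $\Delta_1\psi\le-c$, the term $a=1$ is at most $-c\,pnq[F]^2\le-c[F]^2$. For small $p_0$ it dominates $C\eta[F]^2$. This gives the second term.

\emph{3. Switching of the path.} The switching rate of $\omega_a$ is determined by $\mathcal E_a$ and has mean $\phi^++\phi^-$. By independence, these jumps and the derivative of $q^{-j}$ together contribute at most $2j\|\psi_j\|[F](\phi^++\phi^-)/q$ in modulus.

\emph{4. Rule (S).} At $v_a$ with $a\ge1$ only synapses off the path take part, because the path is open. Their total rate is bounded by a variable that is determined by $\mathcal E_a$ and has mean at most $sb$. They contribute at most $Csb[F]/q$ in modulus, which completes the third term. At $v_0$ the mean rate is $s(1-q)b$ by (I). With Eq.~\eqref{eq:inactive} and $c\le\psi\le1$, this gives the fourth term.
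\end{proof}

\section{The phase transition}\label{sec:trans}

Following Ref.~\cite{DDG}, we judge criticality with the plasticity switched off. A \emph{frozen network} is the configuration of synapses at a given time or, if $g=0$, its limit as $t\to\infty$. We probe it in two ways, using only the rates $p,i,r$. We may restart the neurons independently with $0<[F](0)\le1/2$. Or we may excite one neuron in the otherwise inactive network. The \emph{size} $S$ of the resulting avalanche is the total time spent firing by all neurons.

\begin{theorem}\label{thm:static}
Assume Eq.~\eqref{eq:A} and consider any frozen network with connectivity $k$. After a restart, $[F]$ decays exponentially if $k<k_{\rm c}$, satisfies $[F]\asymp1/t$ for large $t$ if $k=k_{\rm c}$, and eventually lies between $c\kappa$ and $C\kappa$ if $k>k_{\rm c}$. The law of $S$ depends on the frozen network only through $k$. At $k=k_{\rm c}$,
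\begin{equation}\label{eq:tail}
c\,x^{-1/2}\le\Prob(S>x)\le C\,x^{-1/2}\qquad(x\ge1),
\end{equation}
and the law of $S$ converges to this one in total variation as $k\to k_{\rm c}$.
\end{theorem}

\begin{proof}
Freezing and restarting preserve property (I). For $q\ge q_*$, Proposition~\ref{prop:main} therefore gives $\dot V=\theta_1\kappa V-\theta_2V^2$, and the statements on $[F]$ follow. For $q<q_*$ we use Eq.~\eqref{eq:F}. Avalanches are treated in Appendix~\ref{app:aval}.
\end{proof}

Equation~\eqref{eq:tail} is the cumulative form of the exponent $3/2$. Although plasticity correlates the synapses on a dendrite, all evolved networks share the threshold $k_{\rm c}$. To prove self-organized criticality it therefore suffices to prove $k\to k_{\rm c}$.

\section{Local information and coincidence detection}\label{sec:prune}

Reference~\cite{DDG} argues that a spike tells a neuron that the network is supercritical. At finite rates this information comes too late, because spikes persist for a while after the threshold has been crossed. Coincidences disappear faster. The effect can be seen in the caricature $\dot x=(\kappa-x)x$, $\dot\kappa=-lx^m$. At the critical point $x$ decays like $1/t$, so that the total amount of pruning is infinite for $m=1$ and finite for $m\ge2$. For $m=2$ the ratio $y=\kappa/x$ obeys $\dot y=x(y-y^2-l)$. If $l<1/4$, there are invariant rays which lead into the critical point and cannot be crossed.

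To carry this over to the network we must also know that plasticity does not stall. This is not obvious, because the synapses that remain open tend to be those with quiet neighbours. The next lemma is proved in Appendix~\ref{app:events}.

\begin{lemma}\label{lem:events}
There is a constant $C_0=C_0(i,r,m,\Lambda)$ such that the following holds for every synapse and every compact time interval $J$.
\begin{itemize}
\item[(a)] Suppose that $q\ge q_*$, $[F]>0$ and $sb\le\min_J[F]^2$ on $J$. Put $z=l\int_J[F]^m$. The probability of no closing event in $J$ is at most $e^{-z/2}+(C_0/n)\big(1+l/(iz)\big)$.
\item[(b)] Put $z=g\int_Jb$. The probability of no opening event in $J$ is at most $e^{-z/2}+(C_0/n)\big(1+g/(hz)\big)$.
\item[(c)] If $g=s=0$ and $J=[0,t]$ in (a), then $\phi^-(t)\ge q(0)\,l\,[F](t)^m\,e^{-2z-Cl/n}$.
\end{itemize}
\end{lemma}

We take $p_0$ so small that $C_0/n<\min(q_*,1-q_{\rm c})$.

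\begin{theorem}\label{thm:prune}
Assume Eq.~\eqref{eq:A}, and let $g=s=0$, $l>0$ and $[F](0)>0$. There are positive constants $A,l_0,l_1$, depending only on $i,r,m,\Lambda$, with the following properties.
\begin{itemize}
\item[(a)] Let $m\ge2$, $l\le l_0$ and $\kappa(0)\ge Al[F](0)$. Then $k(t)>k_{\rm c}$ for all $t$, and as $t\to\infty$,
\[
k(t)-k_{\rm c}\;\asymp\;[F](t)\;\asymp\;t^{-1/(m-1)} .
\]
The final network is exactly critical, and its avalanches obey Eq.~\eqref{eq:tail}.
\item[(b)] If $m=1$, the final network is strictly subcritical for every $l>0$.
\item[(c)] If $m=2$ and $l_1\le l\le iK$, the final network is strictly subcritical.
\end{itemize}
\end{theorem}

Part (a) covers every supercritical initial connectivity if the initial activity is small. The range in (c) is not empty when $p$ is small, so for $m=2$ some bound on $l$ is needed in (a).

\begin{proof}
Here $\dot\kappa=-\phi^-/q_{\rm c}\le0$ and $\phi^-\le ClV^m$. By Eq.~\eqref{eq:F}, $V>0$ at all times. Note also that
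\begin{equation}\label{eq:finite}
\kappa(t)\ge0\ \text{ for all }t\quad\Longrightarrow\quad\int_0^\infty[F]^m\,dt<\infty ,
\end{equation}
since otherwise Lemma~\ref{lem:events}(a) would give $\lim q\le C_0/n<q_{\rm c}$.

(a) At a time when $\kappa=AlV$, Eq.~\eqref{eq:main} gives
\[
\frac{d}{dt}(\kappa-AlV)\ge lV^2\big[-C+A(c-CAl-Cl)\big].
\]
The bracket is positive if we choose $A=4C/c$ and then $l_0$ with $C(A+1)l_0\le c/2$. The inequality $\kappa\ge AlV$ holds initially, and hence forever. In particular $\kappa>0$. By Eq.~\eqref{eq:finite} and Lemma~\ref{lem:events}(c), $\phi^-\asymp V^m$.

For the reverse comparison we use $\dot V\ge(c\kappa-CV)V$. While $V\le c\kappa/(2C)$, the function $V$ increases and $\kappa$ does not. The region $V\ge c\kappa/(2C)$ can therefore not be left. It must be entered, since otherwise $V\ge V(0)$ forever, contrary to Eq.~\eqref{eq:finite}. Thus $\kappa\asymp V$ and $-\dot\kappa\asymp\kappa^m$ for large $t$. Integrating gives the stated rate, and Theorem~\ref{thm:static} applies to the final network.

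(b) Suppose that $\kappa\ge0$ forever. Then $\dot V\ge-C'V^2$, so $V\ge c'/(1+t)$. This contradicts Eq.~\eqref{eq:finite}. Hence $\kappa$ becomes negative, and it never increases.

(c) Suppose again that $\kappa\ge0$ forever. As $l\le iK$ and $q\ge q_{\rm c}\ge4q_*$, Lemma~\ref{lem:events}(a) gives $l\int_0^\infty[F]^2\le C$. Lemma~\ref{lem:events}(c) then gives $\dot\kappa\le-clV^2$. Since $[F]$ is square integrable and has a bounded derivative, it tends to zero. Eventually $lV\le1$, and then $\dot V\ge(c\kappa-CV)V$. This implies $\int^\infty V\,dt=\infty$. It also implies that $y=\kappa/V$ satisfies
\[
\dot y\le V(-cl-cy^2+Cy)\le-V
\]
if $l_1$ is large enough. So $y$ becomes negative, a contradiction.
\end{proof}

\section{Self-organized criticality from either side}\label{sec:soc}

Pruning cannot repair a subcritical network. We now switch on rules (B), (G) and (S). They also remove the need for any bound on $l$.

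\begin{theorem}\label{thm:soc}
Assume Eq.~\eqref{eq:A} with $s>0$, and let $m\ge2$. Let $l,g,h>0$ be arbitrary, and let $0\le k(0)<K$. Then
\[
k(t)\to k_{\rm c}\qquad\text{and}\qquad[F](t)\to0\qquad\text{as }t\to\infty .
\]
The avalanche law of the network frozen at time $t$ converges to the critical law, which obeys Eq.~\eqref{eq:tail}. All this remains true if, at finitely many given times, a lesion closes each synapse independently with any given probability.
\end{theorem}

The theorem includes a start with no activity and no open synapse.

\begin{proof}
Lesions preserve (I) and Eq.~\eqref{eq:inactive}, and we only consider times after the last one. We begin with four observations.

(i) \emph{If $\int^\infty[F]^m\,dt<\infty$, then $\liminf q>q_{\rm c}$.} A synapse that is closed at time $t$ has had, during $[t_0,t]$, either a closing event or no opening event. As $\int^\infty b\,dt=\infty$, Lemma~\ref{lem:events}(b) gives $\limsup(1-q)\le C_0/n+l\int_{t_0}^\infty[F]^m$. Now let $t_0\to\infty$.

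(ii) \emph{For every $\varepsilon>0$ there is an $L$ such that, for large $t$, the inequalities $q\ge q_*$ and $[F]\ge\varepsilon$ cannot both hold throughout $[t,t+L]$.} Indeed, $q(t+L)$ is at most $gLb(t)$ plus the probability of no closing event in this interval. By Lemma~\ref{lem:events}(a), the sum would be below $q_*$ if first $L$ and then $t$ are taken large.

(iii) \emph{The last term of Eq.~\eqref{eq:main} is at least $c't^{-1-g/h}$ for $t\ge1$.} A synapse that starts closed and has no opening event stays closed. Jensen's inequality therefore gives $1-q(t)\ge(1-q(0))\exp(-g\int_0^tb)$, and we insert Eq.~\eqref{eq:basic}.

(iv) \emph{If $x\ge0$ and $\dot x\le-c'x+C'b$ on an interval starting at $t_0$, then the integral of $x^2$ over that interval is $O(x(t_0)^2+1/t_0)$.} This follows from variation of constants and Young's convolution inequality.

\emph{Step 1: $\limsup\kappa\le0$.} Fix $\delta>0$, and suppose that $\kappa\ge\delta$ on $[t_0,t_0+T]$ with $t_0$ large. By Eq.~\eqref{eq:main} and (iii), on this interval
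\[
\dot V\ge(c\delta/2-C'V)V+c't^{-1-g/h}.
\]
Thus $V$ reaches the level $c\delta/(4C')$ within a time $O(\log t_0)$ and does not fall below it again on the interval. By (ii), $T=O(\log t_0)$. During this time $q$ grows by at most $gTb(t_0)=o(1)$. So every excursion of $\kappa$ above $\delta$ ends, and late excursions exceed $\delta$ only by $o(1)$. As $\delta$ is arbitrary, the claim follows.

\emph{Step 2: $[F]\to0$, and eventually $q\ge q_*$.} Fix a small $\varepsilon>0$. We first show that there are arbitrarily large times $t_0$ with
\begin{equation}\label{eq:start}
q(t_0)\ge2q_*,\qquad[F](t_0)\le\varepsilon .
\end{equation}
If $q\ge2q_*$ from some time on, this follows from (ii). Otherwise take a large $t'$ with $q(t')<2q_*$. While $q\le3q_*$, Eq.~\eqref{eq:F} gives
\begin{equation}\label{eq:low}
\frac{d[F]}{dt}\le-\frac i4[F]+sb .
\end{equation}
By (iv) and (i), this cannot last forever. Let $t_0$ be the first time after $t'$ at which $q=3q_*$. Since $\dot q\le gb\to0$, we have $t_0-t'\to\infty$ as $t'\to\infty$. Equation~\eqref{eq:low} then gives $[F](t_0)\to0$, which proves Eq.~\eqref{eq:start}.

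Start from such a time $t_0$. Whenever $q\ge q_*$ and $V=\varepsilon$, Eq.~\eqref{eq:main} and Step~1 give
\[
\dot V\le o(1)-c\varepsilon^2+Cl\varepsilon^3<0 ,
\]
if first $\varepsilon$ is taken small and then $t_0$ large. Hence $V\le\varepsilon$ as long as $q\ge q_*$. During any excursion of $q$ below $2q_*$, Eq.~\eqref{eq:low} and (iv) show that $q$ falls by at most $l\int[F]^2=O(\varepsilon^2+1/t_0)$, with an implied constant independent of $\varepsilon$. This is less than $q_*$. So $q$ never reaches $q_*$, and $V\le\varepsilon$ forever. As $\varepsilon$ is arbitrarily small, the claim follows.

\emph{Step 3: $\liminf\kappa\ge0$.} Fix $\delta>0$. By Step~2, $\phi^++\phi^-+sb\to0$. At large times with $\kappa\le-\delta$, Eq.~\eqref{eq:main} therefore gives $\dot V\le-c\delta V/2+Csb$. By (iv) and (i), every excursion of $\kappa$ below $-\delta$ ends. By (iv) again, during an excursion that starts at a large time $t_0$, the value of $\kappa$ falls by $O(V(t_0)^2+1/t_0)=o(1)$. Hence $\liminf\kappa\ge-\delta$ for every $\delta>0$.

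We have shown that $k\to k_{\rm c}$. The statement on avalanches follows from Theorem~\ref{thm:static}.
\end{proof}

In both theorems the connectivity changes more and more slowly, although no rate is sent to zero. This cannot be avoided if the activity dies down, as it does at an absorbing critical point.

\begin{proposition}\label{prop:slow}
Consider any plasticity rule that is the same at all neurons, has finitely many states and bounded rates not involving $p$, and lets each neuron or synapse read only a bounded number of elements of that neuron's input tree. Change $p$ to $\tilde p$ at time $t_0$, and let $\tilde k$ be the resulting connectivity. Then, with $C'$ independent of $t_0$ and $T$,
\[
|\tilde k(t_0+T)-k(t_0+T)|\le C'e^{C'T}\int_{t_0}^{t_0+T}[F]\,dt .
\]
In particular, if $[F]\to0$, the time needed for a response of given size diverges as $t_0\to\infty$.
\end{proposition}

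\begin{proof}
Run both evolutions with the same clocks, apart from extra excitation clocks of rate $|p-\tilde p|$ in one of them. Let $D(t)$ be the largest probability that a given element differs between the two. An element can come to differ only by reading one that differs, or through an extra clock at a synapse whose source is firing. Hence $D(t)\le\int_{t_0}^t\big(C'D+K|p-\tilde p|[F]\big)$, and Gronwall's inequality applies.
\end{proof}

\section{Discussion}

We have proved that an infinite sparse network of weakly coupled stochastic neurons can reach its critical point exactly under local rules with fixed rates and without a conservation law. The twofold limit of Ref.~\cite{DDG} is therefore not a general requirement of local control.

Part of the earlier intuition survives. In our model, pruning that is linear in the activity misses the critical point at every finite rate. Moreover, by Proposition~\ref{prop:slow}, a network whose activity vanishes must become slow to respond. But this slowness does not have to be supplied through the parameters. In Theorem~\ref{thm:prune} it comes from critical slowing down itself. In Theorem~\ref{thm:soc} it comes from rule (B), whose $1/t$ decay follows from the form of the update, whatever its rate.

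The results have limits. Criticality is approached as $t\to\infty$ with vanishing activity, so we do not obtain a stationary stream of avalanches at finite drive. The bound $p_0$ is not explicit, and we do not claim to cover the strong couplings simulated in Refs.~\cite{DDG,Drift}. The proofs use property (I), which fails when a synapse is pruned in response to its own source or target.

Finally, we have not treated $t\to\infty$ at finite $N$. For $m=2$, Theorem~\ref{thm:prune} suggests that about $N/t$ neurons fire at time $t$, so that fluctuations should end the activity near $t=N^{1/2}$. We conjecture that the network then freezes within a distance of order $N^{-1/2}$ from $k_{\rm c}$, which is the width of the mean-field critical window.

\appendix

\section{The value of a spike}\label{app:psi}

We prove Lemma~\ref{lem:psi}. Let $Y$ be the chain with generator $G$, and let $T$ be an independent exponential time of rate $i$. On continuous functions on $\Omega$ define the positive operator
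\[
Pf(y)=\E_y\big[\one{Y_1(T)=I}\,f(\sigma Y(T))\big].
\]
Let $\rho\le1$ be its spectral radius, and let $P_0$ be the same operator for $p=0$. We construct an eigenfunction of $P$ by the classical method of Doeblin and Fortet \cite{DF}.

\emph{Contraction.} Run two copies of $Y$ with the same clocks. For $p=0$, let $D(x,x')$ be the mean time until two states of one site merge. For $x\ne x'$ it lies between $1/(i+r)$ and $1/i+1/r=:1/(2\lambda)$. The recovery clocks give $D_j=D(Y_j,Y'_j)$ the drift $-\one{Y_j\ne Y_j'}\le-2\lambda D_j$. An excitation clock can raise $D_j$ only if the copies differ at $j$ or $j-1$. Thus, with $D_0=0$,
\[
\frac d{dt}\E D_j\le-2\lambda\,\E D_j+Cp\,(\E D_j+\E D_{j-1}).
\]
Choose $w>1$ with $\gamma=wi/(i+\lambda)<1$, and put $d(y,y')=\sum_jw^{-j}D(y_j,y_j')$. For small $p$ the mean of $d$ decays at least like $e^{-\lambda t}$. Also $d(\sigma y,\sigma y')\le w\,d(y,y')$. The seminorm $L(f)=\sup_{y\ne y'}|f(y)-f(y')|/d(y,y')$ therefore satisfies
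\begin{equation}\label{eq:DF}
L(Pf)\le\gamma L(f)+C\|f\| ,
\end{equation}
and the same holds for $P_0$. The chains with rates $p$ and $0$, started from the same state, can differ at a site only after its excitation clock has rung. This happens before $T$ with probability at most $p/i$, so
\begin{equation}\label{eq:pert}
\|Pf-P_0f\|\le Cp\,\big(\|f\|+L(f)\big).
\end{equation}

\emph{The case $p=0$.} The sites are now independent. Let $\tau_j$ be the time at which site $j$ reaches $I$, and let $T_1<T_2<\cdots$ be an independent Poisson process of rate $i$. Then
\[
\psi^\circ(y):=\lim_{j\to\infty}P_0^j1(y)=\Prob_y(\tau_j\le T_j\text{ for all }j).
\]
We have $P_0\psi^\circ=\psi^\circ$, $\|\psi^\circ\|=1$ and $\Delta_j\psi^\circ\le0$. By Eq.~\eqref{eq:DF}, $L(\psi^\circ)\le C$.

The $\tau_j$ are stochastically largest when all sites start in $F$. They then have exponential tails, while $T_j$ grows linearly. Given the $T_j$, the probability that $\tau_j\le T_j$ for all $j$ is thus a convergent product of positive factors. The same is true if $\tau_1\le T_1$ is replaced by $\tau_1>T_1$. Hence $\psi^\circ\ge c$ and $\Delta_1\psi^\circ\le-c$.

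Finally, $\sigma^jY(T_j)$ tends to $(I,I,\dots)$ in probability. So $P_0^jf\to f(I,I,\dots)\psi^\circ$ pointwise for every continuous $f$, and every continuous fixed point of $P_0$ is a multiple of $\psi^\circ$.

\emph{Small $p$.} Equation~\eqref{eq:pert} gives $P\psi^\circ\ge(1-Cp)\psi^\circ$, whence $\rho\ge1-Cp>(1+\gamma)/2$. For $z>\rho$ put $f_z=\sum_{j\ge0}z^{-j}P^j1\ge1$, so that $Pf_z=z(f_z-1)$. By Eq.~\eqref{eq:DF}, $L(f_z)$ is finite and $(z-\gamma)L(f_z)\le C\|f_z\|$. Moreover $Pf_z\le z(1-1/\|f_z\|)f_z$, which implies $\rho\le z(1-1/\|f_z\|)$. Hence $\|f_z\|\to\infty$ as $z\downarrow\rho$. By the Arzel\`a--Ascoli theorem, $f_z/\|f_z\|$ has a uniform limit point $\psi\ge0$, and
\[
P\psi=\rho\psi,\qquad\|\psi\|=1,\qquad L(\psi)\le C .
\]
Since $Pf=i(i-G)^{-1}[\one{y_1=I}f\circ\sigma]$, this is Eq.~\eqref{eq:eigen} with $k_{\rm c}=i/(p\rho)$. The bound on $L(\psi)$ gives the exponentially decaying dependence on $y_j$, so $G\psi$ is given by the usual absolutely convergent sum over sites.

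As $p\to0$, the functions $\psi$ stay in a compact set. By Eq.~\eqref{eq:pert}, every limit point is a nonnegative fixed point of $P_0$ of norm one. Thus $\|\psi-\psi^\circ\|\to0$. This gives $\psi\ge c$, $\Delta_1\psi\le-c$, and $\eta\le\sum_j\min(2\|\psi-\psi^\circ\|,Cw^{-j})\to0$. \qed

\section{Closing and opening events}\label{app:events}

We prove Lemma~\ref{lem:events}. Let $\xi_v=\one{X_v=F}$ in cases (a) and (c), and $\xi_v=B_v$ in case (b). Let $x(t)=\E\xi_v(t)$. We measure time in units of $1/i$ and $1/h$, respectively. By Eqs.~\eqref{eq:F} and~\eqref{eq:basic}, in both cases $\dot x\ge-(1-c_1)x$ on $J$ for a constant $c_1\in(0,1)$. Hence
\begin{equation}\label{eq:slowvar}
x(\tau)e^{-(t-\tau)}\le x(t)e^{-c_1(t-\tau)}\qquad(\tau\le t\text{ in }J).
\end{equation}

\emph{Two-time correlations.} Condition on the trajectories of the sources and synapses of $v$, and on the history of $v$ up to $t_1$. The probability that $\xi_v(t_2)=1$ is then at most
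\begin{equation}\label{eq:resp}
\xi_v(t_1)e^{-(t_2-t_1)}+\int_{t_1}^{t_2}e^{-(t_2-\tau)}\big(U(\tau)+U_S(\tau)\big)\,d\tau .
\end{equation}
Here $U$ is $\alpha$ times the average of $\xi$ over the $K$ sources, with $\alpha=pK/i$ or $\alpha=1$. The term $U_S$ comes from rule (S) and is absent in case (b). By assumption, $\E U_S\le C\min_Jx^2$.

Let $t_0$ be the left end of $J$. For $t_1\le t_2$ in $J$ put
\[
\Gamma(t_1,t_2)=\E[\xi_v(t_1)\xi_v(t_2)],\qquad\Theta(t_1,t_2)=x(t_1)+e^{-c_1(t_2-t_1)/2}+e^{-(t_1-t_0)/2}.
\]
The sources are independent and have the same law as $v$, so
\[
\E[U(\tau_1)U(\tau_2)]\le\alpha^2x(\tau_1)x(\tau_2)+\alpha^2\Gamma(\tau_1,\tau_2)/K .
\]
We apply Eq.~\eqref{eq:resp} on $[t_1,t_2]$ and then on $[t_0,t_1]$. Using $\xi_v(t_0)\le1$, $U\le\alpha\le\Lambda$ and Eq.~\eqref{eq:slowvar}, we obtain
\[
\Gamma(t_1,t_2)\le Cx(t_2)\Theta(t_1,t_2)+\frac{\alpha^2}K\int_{t_0}^{t_1}\!d\tau_1\int_{t_1}^{t_2}\!d\tau_2\;e^{-(t_1-\tau_1)-(t_2-\tau_2)}\,\Gamma(\tau_1,\tau_2).
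\]
By Eq.~\eqref{eq:slowvar}, the same double integral applied to $x(\tau_2)\Theta(\tau_1,\tau_2)$ is at most $2c_1^{-2}x(t_2)\Theta(t_1,t_2)$. The supremum $M$ of $\Gamma/(x(t_2)\Theta)$ is finite, and it thus satisfies $M\le C+CM/K$. Since $K$ is large,
\begin{equation}\label{eq:twotime}
\Gamma(t_1,t_2)\le Cx(t_2)\Theta(t_1,t_2).
\end{equation}

\emph{Parts (a) and (b).} Given the trajectories of the neighbours' sources, the number of closing events in $J$ is Poisson with some mean $Z$, and $\E Z=z$. The variable $Z$ is the average, over all sets of $m$ neighbours, of variables distributed as $Z_1=l\int_J\xi_{v_1}\cdots\xi_{v_m}$, with independent factors. By Eq.~\eqref{eq:twotime},
\[
\E Z_1^2=2l^2\iint_{t_1<t_2}\Gamma(t_1,t_2)^m\le C(z^2+lz).
\]
Hoeffding's bound \cite{Hoeffding} states that the average of a symmetric function over all $m$-subsets of $n-1$ independent, identically distributed arguments has at most $m/(n-1)$ times the variance of a single term. With Chebyshev's inequality,
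\[
\E e^{-Z}\le e^{-z/2}+\Prob(Z<z/2)\le e^{-z/2}+\frac Cn\Big(1+\frac lz\Big).
\]
Restoring the unit of time gives (a). Part (b) is the same computation with $m=1$ and $g$ in place of $l$.

\emph{Part (c).} Let $\mathcal A$ be the event that the sources of $m$ specified neighbours fire at time $t$. Then $\phi^-(t)=q(0)\,l\,[F](t)^m\,\E[e^{-Z}\mid\mathcal A]$. Given $\mathcal A$, the sources remain independent. By Eq.~\eqref{eq:twotime}, a specified source fires at time $\tau\le t$ with conditional probability at most $C\Theta(\tau,t)$. At most a fraction $m^2/(n-1)$ of the $m$-subsets contain a specified neighbour. Therefore
\[
\E[Z\mid\mathcal A]\le z+\frac{Cl}n\int_0^t\Theta(\tau,t)^m\,d\tau\le2z+\frac{Cl}n ,
\]
and Jensen's inequality completes the proof. \qed

\section{Avalanches}\label{app:aval}

We complete the proof of Theorem~\ref{thm:static}. By (I), the states of the synapses downstream of a neuron depend on disjoint sets of clocks and initial values. They are thus independent. The open synapses downstream form a Galton--Watson tree with Poisson offspring of mean $k$, so the law of $S$ depends only on $k$. Let $k=k_{\rm c}$.

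\emph{A martingale.} Let $A_v$ be the set of times at which $v$ fires, and $|A_v|$ its length. Given $A_v=A$, the children of $v$ have independent firing sets, distributed as some $A'$. To describe $A'$, run the chain $Y$ from $(I,I,\dots)$ with site~1 driven only during $A$. Then $A'=\{t:Y_1(t)=F\}$. Define
\[
H(A)=pk_{\rm c}\int_A\E\big[\one{Y_1(t)=I}\,\psi(\sigma Y(t))\big]\,dt .
\]
By Eq.~\eqref{eq:inactive}, $c|A|\le H(A)\le C|A|$. By Eq.~\eqref{eq:eigen}, for almost every $t$,
\[
\frac d{dt}\E\big[\one{Y_1=F}\psi(\sigma Y)\big]=p\,\one{t\in A}\,\E\big[\one{Y_1=I}\psi(\sigma Y)\big]-pk_{\rm c}\,\E\big[\one{Y_1=F,\,Y_2=I}\psi(\sigma^2Y)\big].
\]
The left side integrates to zero over $[0,\infty)$, because $A$ is bounded. Given $A'$, the process $\sigma Y$ is the chain driven during $A'$. Hence $H(A)=k_{\rm c}\E H(A')$. The sum $W_j$ of $H(A_v)$ over generation $j$ is therefore a martingale.

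The length $|A'|$ is dominated by a sum of exponential variables of rate $i$, whose number is Poisson with mean $p|A|$. Thus
\begin{equation}\label{eq:mom}
\Prob(A'\ne\emptyset)\le p|A|,\qquad k_{\rm c}\,\E|A'|^2\le C|A|+Cp|A|^2 .
\end{equation}

\emph{Upper bound.} Let $\varphi(x)=e^{-x}-1+x$ and $0<\lambda\le1$, and put $\zeta(A)=k_{\rm c}\E\varphi(\lambda H(A'))$. We apply Jensen's inequality on the event $A'\ne\emptyset$ and use that $\varphi(x)/x$ is increasing. This gives
\[
\zeta(A)\ge k_{\rm c}\,p|A|\;\varphi\Big(\frac{\lambda H(A)}{k_{\rm c}\,p|A|}\Big)\ge c\lambda^2|A| .
\]
By the exponential formula for Poisson sums, $\exp\big(-\lambda W_j-\sum_v\zeta(A_v)\big)$ is a martingale, where the sum runs over the generations before $j$. Letting $j\to\infty$, we find
\[
\E e^{-c\lambda^2S}\ge\E e^{-\lambda W_0}\ge1-C\lambda .
\]
The choice $\lambda=x^{-1/2}$ gives the upper bound in Eq.~\eqref{eq:tail}.

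\emph{Lower bound.} Let $u_j$ be the mean of the sum of $|A_v|^2$ over generation $j$. By Eq.~\eqref{eq:mom}, $u_{j+1}\le C+Cp\,u_j$, so $u_j\le C$. The increment $W_{j+1}-W_j$ has variance at most $Cu_{j+1}$, and hence $\E W_j^2\le C(j+1)$. The total firing time $S^{(j)}$ of the first $j$ generations therefore satisfies $\E S^{(j)}\ge cj$ and $\E(S^{(j)})^2\le Cj^3$. For $\delta>0$, the upper bound and the Cauchy--Schwarz inequality give
\[
cj\le\E\min(S,\delta j^2)+\E\big[S^{(j)}\one{S>\delta j^2}\big]\le C\sqrt\delta\,j+\big(Cj^3\,\Prob(S>\delta j^2)\big)^{1/2}.
\]
For a small fixed $\delta$ this yields $\Prob(S>\delta j^2)\ge c/j$, which is the lower bound.

\emph{Continuity in $k$.} At $k_{\rm c}$ we have $S<\infty$ almost surely. The first spikes of different neurons have independent exponential durations, so only finitely many neurons fire. Couple the trees for $k$ and $k_{\rm c}$ so that each neuron has the same children in both with probability at least $1-|k-k_{\rm c}|$. The two avalanches then coincide with a probability that tends to one as $k\to k_{\rm c}$. \qed

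\end{document}
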